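# Each Union Squares the Base: $\mathcal{ALC}$ Concept Satisfiability Parameterized by Role Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

De Haan (2018) showed that $\mathcal{ALC}$ concept satisfiability is para-co-NP-complete when parameterized by the number $k$ of unions. It becomes fixed-parameter tractable when the number of full existential restrictions is added to the parameter. We ask what happens if existential restrictions may be used freely and the role depth $d$ is bounded instead.

We answer this question in three case studies. First, without a TBox, satisfiability of a concept of size $n$ can be decided in time $2^{2^kd}n^{O(2^k)}$. In particular, $\mathcal{ALE}$ satisfiability is fixed-parameter tractable in the depth alone. For each fixed $k$, the infimum of all $c$ for which time $c^dn^{O(1)}$ suffices is exactly $\sigma^{2^k}$, where $\sigma\in[1,2]$ is the corresponding infimum for Set Cover. This identity needs no complexity assumption. Second, the problem is co-W[1]-complete when parameterized by $k+d$. Over a fixed signature it can be solved in time $2^{O(2^k(d+1))}n^{O(1)}$, and $2^k$ cannot be replaced by $o(2^k)$ unless FPT = W[1]. Third, with depth as the only parameter, $\mathcal{ALE}$ satisfiability with acyclic TBoxes is co-W[1]-complete, and $\mathcal{ALE}$ subsumption is hard for every level of the W-hierarchy.

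## Introduction

Tableau algorithms for $\mathcal{ALC}$ branch on unions and on existential restrictions. De Haan (2018) turned both sources of branching into parameters by counting occurrences. Few unions alone do not give tractability, because satisfiability in the union-free logic $\mathcal{ALE}$ is co-NP-complete (Donini et al. 1992). His fixed-parameter algorithm therefore also requires few full existential restrictions.

This requirement excludes concepts that are wide but shallow. For a concept of size $n$ and role depth $d$ with $k$ unions, the tableau algorithm takes time $2^kn^{d+O(1)}$, since it may have to try about $n$ existential restrictions at each of $d$ levels. *Can the depth be removed from the exponent of $n$, and what does each union then cost?*

To our knowledge, this has not been studied even for $k=0$. The closest results bound the signature. Modal satisfiability is fixed-parameter tractable in the depth together with the number of atoms (Halpern 1995), but the dependence on the depth is nonelementary unless P = NP (Achilleos, Lampis, and Mitsou 2012). Faster algorithms are known for parameters that also limit the breadth of the input, such as diamond dimension and modal width (Achilleos, Lampis, and Mitsou 2012), or the width of a decomposition (Simančík, Motik, and Horrocks 2014).

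We show that for every fixed $k$ the depth can be removed from the exponent, with no restriction on the signature or the breadth. The reason is that every concept in a tableau label can be traced to a *single* earlier choice. Once we fix the shape of a closed tableau, together with its roles and its clashing atoms, the remaining choices depend on each other in a tree-like way. We also show that $k$ unions can be used to pack $2^k$ covering constraints into each level of a concept. These two constructions match: each additional union squares the optimal base of the running time.

Our results are collected in Tables 1, 2 and 3, at the ends of the case studies.

**Outline.** We first fix the complexity-theoretic tools. The three case studies then treat a fixed number of unions, the number of unions as a parameter, and the extensions to TBoxes and subsumption. We close with open questions.

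## Parameterized Complexity Theory

We use the standard notions of FPT, fpt-reductions and the W-hierarchy (Downey and Fellows 2013; Flum and Grohe 2006). All algorithms are deterministic, and $[m]=\{1,\dots,m\}$. In running times, $f$ is a computable function. A term $o(g(x))$ stands for $g(x)/\omega(x)$, where $\omega\geq1$ is computable, nondecreasing and unbounded.

**Completeness Theory.** We need three facts from these textbooks.

- Clique, parameterized by the clique size $\kappa$, is W[1]-complete.
- Model checking for existential first-order sentences, parameterized by the length of the sentence, is in W[1].
- For each level of the W-hierarchy there is a constant $\delta$ for which the following problem is hard for that level. Given a monotone formula of depth at most $\delta$ with unbounded fan-in, and a parameter $\kappa$, decide whether the formula can be satisfied by setting at most $\kappa$ variables to true.

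**The Set Cover Constant.** Set Cover asks whether a universe of $N$ elements can be covered by a given number of sets out of $M$ given sets. Let $\sigma$ be the infimum of all $c\geq1$ for which it can be solved in time $c^N(N+M)^{O(1)}$. Dynamic programming gives $\sigma\leq2$.

Recent preprints refute the Exponential Time Hypothesis (OpenAI 2026) and the Set Cover Conjecture, which concerns sets of bounded size (Chen, Mao, and Zhang 2026; Koana, Kumabe, and Nederlof 2026). We use neither hypothesis. The definition of $\sigma$ allows sets of any size, and as far as we know it is open whether $\sigma=2$.

**Colorful Arborescences.** An instance of Colorful Arborescence is a directed acyclic graph $G$ with a distinguished source $\rho$, in which every other vertex has one of $s$ colors. A set $W$ *supports* a vertex if that vertex has an in-neighbor in $W\cup\{\rho\}$. A *solution* is a set $W$ that consists of exactly one vertex of each color and supports all of its members. Choosing one such in-neighbor for each member turns $W\cup\{\rho\}$ into a tree rooted at $\rho$.

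Part (a) of the next lemma is the known inclusion–exclusion method for colorful trees (Nederlof 2013; Guillemot and Sikora 2013). Part (b) adapts the idea of cutting a tree into pieces in order to reduce to Set Cover (Krauthgamer and Trabelsi 2019).

**Lemma 1.** *Colorful Arborescence can be solved*

*(a) in time $2^s(s+|G|)^{O(1)}$ and polynomial space, and*

*(b) for every fixed $\varepsilon>0$, in time $(\sigma+\varepsilon)^s(s+|G|)^{O(1)}$.*

*Proof.* (a) In reverse topological order, define polynomials
$$Q_u=\prod_{i\in[s]}\Big(1+y_i\sum_{u\to w,\ w\text{ has color }i}Q_w\Big).$$
The terms in the expansion of $Q_\rho$ correspond to rooted trees that are mapped homomorphically into $G$, with the root mapped to $\rho$ and with siblings receiving different colors. A term records the colors of the non-root nodes, with multiplicity. So the coefficient $\gamma$ of $y_1\cdots y_s$ counts solutions together with a choice of parents, and $\gamma\leq|G|^{2s}$.

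For $X\subseteq[s]$, substitute $z$ for $y_i$ if $i\in X$ and $0$ otherwise, and let $a_X$ be the resulting coefficient of $z^s$ in $Q_\rho$. Then $\gamma=\sum_X(-1)^{s-|X|}a_X$. Working modulo $z^{s+1}$ and modulo $|G|^{2s}+1$, we compute each summand in polynomial time.

(b) Fix an integer $q\geq4$, a constant $c>\sigma$, and a Set Cover algorithm with running time $O(c^N(N+M)^\alpha)$.

Consider the tree of a solution $W$. Repeatedly select a lowest non-root vertex whose current subtree has at least $s/q$ vertices, and remove that subtree. The set $Z$ of selected vertices has size at most $q$. In the original tree, every component left after deleting $Z\cup\{\rho\}$ has fewer than $s/q$ vertices. Greedily merge these components into $q+1$ possibly empty parts $K_0,\dots,K_q$ of size at most $2s/q$. Then $K_i\cup Z$ supports every vertex of $K_i$, and each vertex of $Z$ is supported by some $K_i\cup Z$.

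The algorithm tries all sets $Z$ of at most $q$ differently colored vertices, and all sizes $s_0,\dots,s_q\leq2s/q$ with sum $s-|Z|$. There are polynomially many such choices. Let $I$ be the set of colors absent from $Z$.

For $X\subseteq I$ and $Y\subseteq Z$, call $(X,Y)$ *feasible* if there is a set $K$, consisting of one vertex of each color in $X$, such that $K\cup Z$ supports all of $K\cup Y$. Part (a) tests this with $|X|+|Y|$ colors. To see this, keep the vertices with colors in $X$, add a copy without outgoing arcs of each vertex in $Y$, and replace $Z\cup\{\rho\}$ by one source that inherits their outgoing arcs.

Now form a Set Cover instance with budget $q+1$. Its universe is the disjoint union of $I$, $Z$ and $\{0,\dots,q\}$. Its sets are all $X\cup Y\cup\{i\}$ with $(X,Y)$ feasible and $|X|=s_i$. For the right choice of $Z$ and of the sizes, a solution $W$ yields a cover. Conversely, a cover contains exactly one set for each $i$. Its sets $X$ cover $I$ and have total size $|I|$, so they partition $I$. Hence $Z$ and the corresponding sets $K$ form a solution.

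The universe has $s+q+1$ elements, and there are $O(2^{H(2/q)s})$ candidate sets, where $H$ is the binary entropy function. Up to a polynomial factor, the total time is at most $(c\cdot2^{(\alpha+2)H(2/q)})^s$. Choose $c<\sigma+\varepsilon$, and then choose $q$ large enough. ∎

## Case Study 1: Concept Satisfiability with a Fixed Number of Unions

Here the number of unions is a constant and the depth is the parameter. We give a fixed-parameter algorithm, and then determine the optimal base of its running time in terms of $\sigma$.

### The Description Logics $\mathcal{ALC}$ and $\mathcal{ALE}$

We take $\mathcal{ALC}$ concepts in negation normal form, with the usual semantics (Baader et al. 2003):
$$C:=A\mid\neg A\mid\top\mid\bot\mid C\sqcap C\mid C\sqcup C\mid\exists R.C\mid\forall R.C.$$
The logic $\mathcal{ALE}$ omits $\sqcup$. A finite set of concepts is read as its conjunction, and the empty conjunction is $\top$.

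For the input concept, $n$ denotes the size, $k$ the number of occurrences of $\sqcup$, and $d$ the *depth*, that is, the maximal nesting of quantifiers. We write $a$ and $r$ for the numbers of distinct atomic concepts and roles. There is no TBox until the third case study.

For a set $\Gamma$ of concepts, let $\mathrm{cl}(\Gamma)$ be its closure under taking conjuncts, and let $\Gamma/R=\{E:\forall R.E\in\mathrm{cl}(\Gamma)\}$. A *clash* is $\bot$ or a pair $A,\neg A$.

### Classical Complexity Results

**Proposition 2** (Schmidt-Schauß and Smolka 1991; Donini et al. 1992). *Concept satisfiability is PSPACE-complete for $\mathcal{ALC}$ and co-NP-complete for $\mathcal{ALE}$.*

The upper bounds rest on the following standard fact. It is proved by attaching disjoint models to one new element.

**Proposition 3.** *Suppose that $\mathrm{cl}(\Gamma)$ contains no clash and contains a disjunct of each of its unions. Then $\Gamma$ is satisfiable if and only if $\{D\}\cup\Gamma/R$ is satisfiable for every $\exists R.D\in\mathrm{cl}(\Gamma)$.*

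### Parameterized Complexity Results

We separate the shape of a closed tableau from the concepts used in it. A *skeleton* is a finite rooted tree with four kinds of nodes.

- A *union node* has two ordered children. Every union matches it.
- A *role node* is labeled with a role $R$ and has one child. Every concept $\exists R.D$ matches it.
- An *atomic node* is labeled with an atomic concept $A$, and its only child is a leaf labeled $\neg A$. Only $A$ matches it.
- A *leaf* is either the child of an atomic node or is labeled $\bot$. Only its label matches it.

A *filling* $\varphi$ assigns a matching concept to each node. Starting with a set $\Gamma$ at the root, it determines a set $\Gamma_w$ for each child $w$ of a node $v$:
$$\Gamma_w=\begin{cases}\Gamma_v\cup\{D_i\}&\text{if }\varphi(v)=D_0\sqcup D_1\text{ and }w\text{ is child }i,\\ \{D\}\cup\Gamma_v/R&\text{if }\varphi(v)=\exists R.D,\\ \Gamma_v&\text{if }v\text{ is atomic.}\end{cases}$$
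The filling is a *refutation* of $\Gamma$ if $\varphi(v)\in\mathrm{cl}(\Gamma_v)$ for all $v$. By induction from the leaves, a set with a refutation is unsatisfiable.

The *address* of an occurrence of $\bot$ or $\neg A$ in a concept consists of that subconcept and the sequence of roles of the quantifiers enclosing it. Likewise, the address of a leaf of a skeleton consists of its label and the sequence of roles above it.

**Lemma 4.** *Every unsatisfiable concept $C$ has a refutation with at most $2^k$ leaves and at most $d$ role nodes on each branch, in which the address of every leaf occurs in $C$. Its skeleton has at most $2^k(d+3)$ nodes.*

*Proof.* We build the refutation from the root, keeping each $\Gamma_v$ unsatisfiable and regarding its members as occurrences in $C$. If $\mathrm{cl}(\Gamma_v)$ has a clash, we close the branch. Otherwise, if it contains a union but neither of its disjuncts, we branch on that union. Otherwise, Proposition 3 supplies an existential restriction whose successor set is unsatisfiable.

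After role nodes $R_1,\dots,R_j$, every member of $\mathrm{cl}(\Gamma_v)$ is enclosed by exactly $j$ quantifiers, with these roles. This gives the claims about role nodes and addresses. It also shows that, on a given branch, an occurrence of a union is available for only one value of $j$, and there it is used at most once. So each branch has at most $k$ union nodes. Altogether there are at most $2^kd$ role nodes, and at most $2^k$ nodes of each other kind. ∎

The next lemma is the central step.

**Lemma 5.** *Given a concept $C$ and a skeleton with $s$ nodes, one can construct in polynomial time an instance of Colorful Arborescence with $s$ colors that has a solution if and only if $C$ has a refutation with this skeleton. This also holds if $C$ is given as a directed acyclic graph with shared subconcepts.*

*Proof.* Consider pairs $(v,D)$ of a node and a subconcept of $C$. Let $\Rightarrow$ be the reflexive and transitive closure of the following moves:

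- from $(v,D_0\sqcap D_1)$ to $(v,D_0)$ and to $(v,D_1)$;
- from $(v,D)$ to $(w,D)$, if $w$ is a child of a union node or atomic node $v$;
- from $(v,\forall R.D)$ to $(w,D)$, if $v$ is labeled $R$ and $w$ is its child.

These moves do not depend on a filling.

The vertices of our graph are $\rho$ and the pairs $(v,D)$ such that $D$ matches $v$. The color of $(v,D)$ is $v$. We say which pairs a vertex *introduces*:

- $\rho$ introduces $(\mathrm{root},C)$;
- $(v,\exists R.D)$ introduces $(w,D)$, where $w$ is the child of $v$;
- $(v,D_0\sqcup D_1)$ introduces $(w_0,D_0)$ and $(w_1,D_1)$, where $w_0,w_1$ are the children of $v$.

There is an arc from $u$ to $u'$ if $u$ introduces a pair $p$ with $p\Rightarrow u'$. An arc that does not start at $\rho$ leads to a proper descendant in the skeleton, so the graph is acyclic.

Fillings $\varphi$ by subconcepts of $C$ correspond to the sets $W=\{(v,\varphi(v))\}$ with one vertex of each color. We claim that
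$$E\in\mathrm{cl}(\Gamma_w)\iff p\Rightarrow(w,E)\text{ for some }p\text{ introduced by a member of }W\cup\{\rho\}.$$
At the root, both sides say that $E\in\mathrm{cl}(\{C\})$. Let $w$ be a child of $v$. The operator $\mathrm{cl}$ distributes over unions of sets. So $E\in\mathrm{cl}(\Gamma_w)$ holds exactly if $E$ is obtained by taking conjuncts from one concept, which is either introduced at $w$ by $(v,\varphi(v))$ or carried over from $\mathrm{cl}(\Gamma_v)$ by the second or third move. The claim follows by induction.

By the claim, $\varphi(w)\in\mathrm{cl}(\Gamma_w)$ if and only if $W$ supports $(w,\varphi(w))$. Hence $\varphi$ is a refutation if and only if $W$ is a solution. ∎

**Theorem 6.** *Satisfiability of an $\mathcal{ALC}$ concept with at most $\mu\geq1$ distinct addresses can be decided in time*
$$\big(32(d+1)\,\mu\,2^d\big)^{2^k}\cdot(2^kn)^{O(1)}$$
*and space $(2^kn)^{O(1)}$. In particular, time $2^{2^kd}n^{O(2^k)}$ always suffices, and $\mathcal{ALE}$ satisfiability can be decided in time $2^dn^{O(1)}$ and polynomial space.*

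*Proof.* A skeleton as in Lemma 4 is determined by its binary branching pattern, the number of role nodes above each union node, and the address of each leaf. There are at most $4^{2^k}$ branching patterns, and hence at most $(4(d+1)\mu)^{2^k}$ candidates. We test each one using Lemmas 5 and 1(a), with $s\leq2^k(d+3)$. The last sentence follows by taking $\mu=n$. ∎

We turn to lower bounds. Fix a role $R$, write $\Box D$ for $\forall R.D$ and $\Diamond D$ for $\exists R.D$, and put $S_j=\Box^{j-1}\Diamond\top$. For a given $t$, an index $i\in[t]$ and a nonempty finite family of concepts, put
$$\mathrm{Pick}_i(D_x:x\in X)=\Box^{i-1}\bigsqcap_{x\in X}\Diamond\Box^{t-i}D_x.$$
Such chains and trees are familiar from classical hardness proofs (Ladner 1977; Donini et al. 1992; Hemaspaandra 2001).

**Lemma 7.** *Let $P$, $E$ and $D_{i,x}$ be $\mathcal{ALC}$ concepts.*

*(a) For $J\subseteq[m]$, the concept $\Box^mP\sqcap\bigsqcap_{j\in J}S_j$ is unsatisfiable if and only if $J=[m]$ and $P$ is unsatisfiable.*

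*(b) The concept $\Box^tE\sqcap\bigsqcap_{i\in[t]}\mathrm{Pick}_i(D_{i,x}:x\in X_i)$ is unsatisfiable if and only if $E\sqcap\bigsqcap_iD_{i,x_i}$ is unsatisfiable for some $(x_1,\dots,x_t)\in X_1\times\dots\times X_t$.*

*Proof.* (a) If $J=[m]$, every model has a path of length $m$ that ends in an instance of $P$. If $j\in[m]\setminus J$, a path with exactly $j-1$ edges is a model. If $P$ is satisfiable, prepend a new path of length $m$ to a model of $P$.

(b) For every tuple, every model contains an instance of $E\sqcap\bigsqcap_iD_{i,x_i}$. It is reached by following the existential restrictions for $x_1,\dots,x_t$. Conversely, suppose that all these concepts are satisfiable. Take the tree of all prefixes of tuples, and attach a disjoint model of the corresponding concept at each leaf. ∎

The following construction makes $k$ unions act as a universal quantifier over $2^k$ cases. Every earlier choice can react to the case that was selected, although the choices contain no unions themselves.

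**Lemma 8.** *Let $X_1,\dots,X_t$ be nonempty finite sets. For $i\in[t]$, $x\in X_i$ and $h\in\{0,1\}^k$, let $P_{i,x,h}$ be an $\mathcal{ALE}$ concept of depth at most $d_0$. From the list of these concepts, one can construct in polynomial time a concept $C$ with $k$ unions and depth at most $(2k+2)t+d_0$ such that*
$$C\text{ is unsatisfiable}\iff\exists x_1,\dots,x_t\ \forall h:\ \bigsqcap_{i\in[t]}P_{i,x_i,h}\text{ is unsatisfiable.}$$
*The concept $C$ uses only $R$ and the symbols of the concepts $P_{i,x,h}$.*

*Proof.* Let $m=2kt$, and identify $[m]$ with $[t]\times[k]\times\{0,1\}$. Define
$$\begin{aligned}
B_{j,b}&=\bigsqcap_{i\in[t]}S_{(i,j,b)},\qquad U=\bigsqcap_{j\in[k]}\big(\Box^tB_{j,0}\sqcup\Box^tB_{j,1}\big),\\
Q_{i,x,g}&=\Box^mP_{i,x,g}\sqcap\bigsqcap_{j\in[k]}S_{(i,j,1-g_j)},\\
D_{i,x}&=\mathrm{Pick}_i(Q_{i,x,g}:g\in\{0,1\}^k),\\
C&=\Box^tU\sqcap\bigsqcap_{i\in[t]}\mathrm{Pick}_i(D_{i,x}:x\in X_i).
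\end{aligned}$$
By Lemma 7(b), $C$ is unsatisfiable if and only if $U\sqcap\bigsqcap_iD_{i,x_i}$ is unsatisfiable for some $x_1,\dots,x_t$. Fix such a tuple. The concept $U$ is equivalent to the union, over all $h$, of $\Box^t\bigsqcap_jB_{j,h_j}$. By Lemma 7(b) again, $U\sqcap\bigsqcap_iD_{i,x_i}$ is unsatisfiable if and only if for every $h$ there are $g^1,\dots,g^t$ such that
$$\bigsqcap_jB_{j,h_j}\sqcap\bigsqcap_iQ_{i,x_i,g^i}$$
is unsatisfiable.

Up to equivalence, this concept has the form in Lemma 7(a), with $P=\bigsqcap_iP_{i,x_i,g^i}$ and with $J$ consisting of all triples $(i,j,h_j)$ and $(i,j,1-g^i_j)$. We have $J=[m]$ exactly when $g^i=h$ for all $i$. The equivalence follows. The depth of $C$ is at most $2t+m+d_0$. ∎

**Corollary 9.** *Let $\mathcal F_1,\dots,\mathcal F_t$ be nonempty families of subsets of an $N$-element universe, and let $k\geq0$. In time polynomial in the input and $2^k$, one can construct a concept that is unsatisfiable if and only if the universe can be covered by one set from each family. The concept has $k$ unions, one role, no atomic concepts, and depth at most $(2k+2)t+\lceil N/2^k\rceil$.*

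*Proof.* Let $L=\lceil N/2^k\rceil$. After adding dummy elements that belong to every set, identify the universe with $\{0,1\}^k\times[L]$. Apply Lemma 8 with $X_i=\mathcal F_i$ and
$$P_{i,F,h}=\Box^L\bot\sqcap\bigsqcap_{j:\,(h,j)\in F}S_j.$$
By Lemma 7(a), $\bigsqcap_iP_{i,F_i,h}$ is unsatisfiable if and only if $F_1,\dots,F_t$ cover $\{h\}\times[L]$. ∎

Let $\beta_k$ be the infimum of all $c\geq1$ such that satisfiability of $\mathcal{ALC}$ concepts with at most $k$ unions can be decided in time $c^dn^{O(1)}$. The polynomial may depend on $c$ and $k$.

**Theorem 10.** *For every $k\geq0$, we have $\beta_k=\sigma^{2^k}$. The same value is obtained for concepts with one role and no atomic concepts.*

*Proof.* Using Lemma 1(b) in the proof of Theorem 6 gives time $(\sigma+\varepsilon)^{2^k(d+3)}n^{O(1)}$ for fixed $k$ and $\varepsilon$. Hence $\beta_k\leq\sigma^{2^k}$.

Conversely, suppose that time $c^dn^{O(1)}$ suffices for concepts with $k$ unions, one role and no atomic concepts. Take a Set Cover instance. We may assume that its budget lies between $1$ and $N$. We group sets as in Cygan et al. (2016). Fix $q$, and write the budget as a sum of $t\leq\lceil N/q\rceil$ numbers $t_i\in[q]$. Let $\mathcal F_i$ consist of all unions of at most $t_i$ input sets.

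Corollary 9 gives a concept of polynomial size and of depth at most $N\big(2^{-k}+(2k+2)/q\big)+2k+3$. It is unsatisfiable exactly if a cover within the budget exists. Therefore $\sigma\leq c^{2^{-k}+(2k+2)/q}$. Letting $q$ grow gives $\sigma^{2^k}\leq c$. ∎

### Interpretation of the Results

With a fixed number of unions, concepts of depth $O(\log n)$ can be tested in polynomial time, whereas the usual tableau bound is quasi-polynomial. Theorem 10 gives $\beta_{k+1}=\beta_k^2$, whatever the value of $\sigma$. Moreover, the base $2^{2^k}$ of Theorem 6 can be improved for one value of $k$ if and only if it can be improved for all of them, and this happens if and only if $\sigma<2$.

| unions | running time (Theorem 6) | optimal base (Theorem 10) |
|---|---|---|
| none ($\mathcal{ALE}$) | $2^dn^{O(1)}$ | $\sigma$ |
| one | $4^dn^{O(1)}$ | $\sigma^2$ |
| fixed $k$ | $2^{2^kd}n^{O(2^k)}$ | $\sigma^{2^k}$ |

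*Table 1: Concept satisfiability parameterized by depth, without a TBox.*

## Case Study 2: The Number of Unions as a Parameter

In Theorem 6, the term $2^k$ occurs both in the exponent of $n$ and as a factor of $d$. We now let $k$ vary and give evidence that both occurrences are necessary.

### Classical Complexity Results

For an unrestricted number of unions, the following is known.

**Proposition 11** (Halpern 1995; Achilleos, Lampis, and Mitsou 2012). *For concepts with one role, satisfiability can be decided in time $f(a,d)\,n^{O(1)}$. Unless P = NP, the function $f$ cannot be elementary in $d$, even for $a=1$.*

### Parameterized Complexity Results

**Theorem 12.** *$\mathcal{ALC}$ concept satisfiability parameterized by $k+d$ is co-W[1]-complete. Hardness holds for concepts with one role, and also for concepts without atomic concepts. Moreover, an algorithm with running time $f(k,d)\,n^{o(2^k)}$ would solve Clique in time $f'(\kappa)\,|V|^{o(\kappa)}$ on graphs with vertex set $V$.*

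*Proof. Membership.* We reduce unsatisfiability of $C$ to existential model checking. The universe of the structure is the set of subconcepts of $C$. Its relations identify $C$, the main constructor of each concept, and its immediate subconcepts. We add the relation $\mathrm{Cl}(x,y)$, meaning $y\in\mathrm{cl}(\{x\})$. We also add $\mathrm{Val}(x,y,z)$, meaning that for some role $R'$ the concept $x$ has the form $\exists R'.D$ and $y=\forall R'.z$.

Take a skeleton with at most $2^k(d+3)$ nodes, and erase the names of its roles and atomic concepts. Introduce a variable $x_v$ for the concept at each node $v$. We define existential formulas $\psi_w(y)$ that express $y\in\mathrm{cl}(\Gamma_w)$. At the root we use $\mathrm{Cl}(C,y)$. For a child $w$ of $v$ we use

- $\psi_v(y)$, if $v$ is atomic;
- $\psi_v(y)\vee\mathrm{Cl}(D_i,y)$, if $w$ is child $i$ of a union node;
- $\mathrm{Cl}(D,y)\vee\exists z\exists z'\,(\psi_v(z)\wedge\mathrm{Val}(x_v,z,z')\wedge\mathrm{Cl}(z',y))$, if $v$ is a role node.

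Here $D_i$ and $D$ denote the immediate subconcepts of $x_v$, accessed by existential quantification.

An existential sentence now states that each $x_v$ has the required constructor and satisfies $\psi_v(x_v)$, and that $x_w=\neg x_v$ for each atomic node $v$ with child $w$. Take the disjunction of these sentences over all erased skeletons. It depends only on $k$ and $d$, and by Lemma 4 it holds if and only if $C$ is unsatisfiable.

*Hardness with one role.* Take a Clique instance with $\kappa\geq2$ and at least one edge. Let $k=\lceil2\log_2\kappa\rceil$, and assign distinct strings $h(p,q)\in\{0,1\}^k$ to the pairs $p<q$ in $[\kappa]$. Apply Lemma 8 with $t=\kappa$, $X_i=V$, and
$$P_{p,u,h(p,q)}=\bigsqcap_{v\text{ adjacent to }u}A_v,\qquad P_{q,v,h(p,q)}=\neg A_v.$$
The remaining concepts for $h(p,q)$ are $\top$, and all concepts for unassigned strings are $\bot$. The conjunction for $h(p,q)$ is unsatisfiable exactly if $x_p$ and $x_q$ are adjacent. So the resulting concept is unsatisfiable exactly if there is a clique of size $\kappa$. Its depth is bounded by a function of $\kappa$.

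*Hardness without atomic concepts.* By adding fewer than $\kappa$ universal vertices, we may assume that $\kappa=2^k$. Identify $[\kappa]$ with $\{0,1\}^k$, and take a role $R_u$ for each vertex $u$. In Lemma 8, use one index $i$ for each two-element subset of $[\kappa]$. Let $X_i$ consist of the maps $x:i\to V$ whose two values are adjacent.

For each $h$, number the $\kappa-1$ pairs that contain $h$. If $i$ is the $j$-th of them and $x(h)=u$, put
$$P_{i,x,h}=(\forall R_u.)^{\kappa-1}\bot\ \sqcap\ (\forall R_u.)^{j-1}\exists R_u.\top.$$
If $h\notin i$, put $P_{i,x,h}=\top$.

Suppose that all pairs containing $h$ assign the same vertex to $h$. Then $\bigsqcap_iP_{i,x_i,h}$ is unsatisfiable by Lemma 7(a). Otherwise, for each $u$ the conjuncts with role $R_u$ have a path as a model. Joining these paths at their first elements gives a model of the whole conjunction. So the resulting concept is again unsatisfiable exactly if there is a clique of size $\kappa$.

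This concept has polynomial size, its depth is bounded by a function of $\kappa$, and $2^k=\kappa$. This also proves the last statement. ∎

The first reduction needs many atomic concepts, and the second needs many roles. If both are bounded, we can determine the exponent up to a constant factor.

**Theorem 13.** *Over every fixed finite signature, $\mathcal{ALC}$ concept satisfiability can be decided in time $2^{O(2^k(d+1))}n^{O(1)}$. Unless FPT = W[1], neither of the following running times is possible, even with one role and no atomic concepts:*

*(a) $2^{o(d)}n^{O(1)}$ for $k=0$;*

*(b) $f(k)\cdot2^{o(2^k)\cdot d}\,n^{O(1)}$.*

Deriving exponential lower bounds from separations of the W-hierarchy goes back to Cai and Juedes (2003); see also Molter (2026). We use a standard encoding of Clique as a covering problem over a logarithmic universe (cf. Lin 2019).

*Proof.* The upper bound is Theorem 6 with $\mu=(a+1)(r+1)^d$.

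For the lower bounds, take a Clique instance with $\kappa\geq2$ and at least one edge. Encode its vertices as strings of $\lambda=\lceil\log_2|V|\rceil$ bits. The universe consists of all tuples $(p,q,j,b)$ with $p\neq q$ in $[\kappa]$, $j\in[\lambda]$ and $b\in\{0,1\}$. There are two kinds of families.

- For each $p$, a family contains, for every vertex $u$, the set of all $(p,q,j,u_j)$ with $q\neq p$ and $j\in[\lambda]$.
- For each $p<q$, a family contains, for every ordered pair $(u,v)$ of adjacent vertices, the set of all $(p,q,j,1-u_j)$ and $(q,p,j,1-v_j)$ with $j\in[\lambda]$.

A selection covers the universe exactly if every selected pair agrees, bit by bit, with the two selected vertices. So a covering selection exists exactly if there is a clique of size $\kappa$. We have $t\leq\kappa^2$ and $N\leq2\kappa^2\lambda$. Let $\omega$ be the function in the little-$o$ term.

(a) Corollary 9 with $k=0$ gives $d\leq2\kappa^2(\lambda+1)$. If $\omega(d)\geq2\kappa^2$, then $2^{d/\omega(d)}\leq4|V|$. Otherwise $d$ is bounded by a computable function of $\kappa$. In both cases we solve Clique in fpt-time.

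(b) Apply Corollary 9 with the least $k$ such that $\omega(k)\geq2\kappa^2$. This $k$ is computable from $\kappa$, and
$$\frac{2^kd}{\omega(k)}\leq2^k\big((2k+2)\kappa^2+1\big)+\lambda.$$
Since $2^\lambda\leq2|V|$, we again solve Clique in fpt-time. ∎

### Interpretation of the Results

Adding the depth to De Haan's union parameter lowers the complexity from para-co-NP to co-W[1]. The exponent $O(2^k)$ in Theorem 6 is optimal unless Clique can be solved with a sublinear exponent. Over a fixed signature, counting unions replaces the tower in Proposition 11 by a single exponential in $d$ and a double exponential in $k$.

Theorem 13(a) does not imply $\sigma>1$, because the polynomial in the definition of $\sigma$ may depend on the base.

| parameter | complexity |
|---|---|
| $k$ | para-co-NP-complete (De Haan 2018) |
| $k+d$, $\ k+d+a$, or $k+d+r$ | co-W[1]-complete (Theorem 12) |
| $k+d+a+r$ | FPT (Theorem 6) |
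| $k+d$, fixed signature | time $2^{O(2^k(d+1))}n^{O(1)}$ (Theorem 13) |

*Table 2: $\mathcal{ALC}$ concept satisfiability with a varying number of unions.*

## Case Study 3: Acyclic TBoxes and Subsumption

We finally consider two problems that have the same classical complexity as $\mathcal{ALE}$ satisfiability, up to complementation. Parameterizing by depth separates both from it, unless FPT = W[1].

### The Description Logics $\mathcal{AL}$ and $\mathcal{FLE}$, and TBoxes

The logic $\mathcal{AL}$ is the fragment of $\mathcal{ALE}$ in which all existential restrictions have the form $\exists R.\top$. The logic $\mathcal{FLE}$ is the fragment of $\mathcal{ALE}$ without negation and $\bot$. We write $\overline D$ for the negation normal form of $\neg D$. The subsumption $C\sqsubseteq D$ holds if $C\sqcap\overline D$ is unsatisfiable.

An *acyclic $\mathcal{ALE}$ TBox* is a set of definitions $A\equiv D$ with $\mathcal{ALE}$ concepts $D$, with no repeated left-hand sides and no cyclic dependencies. Defined names may not be negated, either in the TBox or in the input concept, since this would reintroduce unions.

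A concept is satisfiable with respect to such a TBox exactly if its unfolding is satisfiable. In this setting, $d$ is the depth of the unfolding and $n$ is the size of the input before unfolding. Note that $d\leq n$.

### Classical Complexity Results

Satisfiability with these TBoxes remains co-NP-complete, because Lemma 4 provides a refutation with at most $d+3$ nodes. For subsumption, the following is known.

**Proposition 14** (Donini et al. 1992). *Subsumption is NP-complete for $\mathcal{FLE}$ and for $\mathcal{ALE}$.*

### Parameterized Complexity Results

**Theorem 15.** *$\mathcal{ALE}$ concept satisfiability with respect to acyclic $\mathcal{ALE}$ TBoxes can be decided in time $(2r)^dn^{O(1)}$ for inputs with $r\geq1$ roles. Parameterized by $d$ alone it is co-W[1]-complete, and hardness holds already for $\mathcal{AL}$.*

*Proof.* The input represents the unfolding as a directed acyclic graph. By Lemma 4, we only need skeletons with one leaf and at most $d$ role nodes. There are at most $(d+1)r^d(a+1)$ of these, and Lemmas 5 and 1(a) give the running time. Membership in co-W[1] follows as in Theorem 12, since the unfolding has at most $n$ distinct subconcepts.

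For hardness, take a Clique instance, and use the roles $R$ and $R_v$ for $v\in V$. Let $\boxdot E$ abbreviate $\bigsqcap_v\forall R_v.E$. We introduce a defined name for $E$ at each use, so every $\boxdot$ adds only $O(|V|)$ symbols. Identify the pairs $p<q$ in $[\kappa]$ with $[m]$. Let $C$ be the conjunction of

- $\boxdot^{p-1}\bigsqcap_v\exists R_v.\top$, for each $p\in[\kappa]$;
- $\boxdot^\kappa\Box^m\bot$;
- $\boxdot^{p-1}\forall R_u.\boxdot^{q-p-1}\forall R_v.\boxdot^{\kappa-q}S_{(p,q)}$, for all $p<q$ and all ordered pairs $(u,v)$ of adjacent vertices.

For each sequence $v_1,\dots,v_\kappa$, every model has a path labeled $R_{v_1}\cdots R_{v_\kappa}$. Its endpoint satisfies $\Box^m\bot$ and all $S_{(p,q)}$ for which $v_p$ and $v_q$ are adjacent. By Lemma 7(a), this is impossible exactly if the sequence is a clique. If there is no clique, attaching models to the leaves of the tree of all sequences gives a model of $C$. The depth of the unfolding is $\kappa+m$. ∎

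The hardness part of the next theorem selects a solution along a path of an exponentially large tree. Bienvenu et al. (2017) used such a tree to prove W[2]-hardness of query answering parameterized by ontology depth.

**Theorem 16.** *For $\mathcal{FLE}$ concepts of total size $n$, without a TBox, $C\sqsubseteq D$ can be decided in time $4^{|D|}n^{O(1)}$. Parameterized by the maximum depth of $C$ and $D$, the problem is hard for each of the classes W[1], W[2], ….*

*Proof.* An $\mathcal{FLE}$ concept holds everywhere if its atomic concepts denote the whole domain and its roles denote the total relation. Hence every set of $\mathcal{FLE}$ concepts is satisfiable. For the same reason:

(∗) Adding $\mathcal{FLE}$ concepts to a set with which they share no symbols does not affect its satisfiability.

For a set $\Gamma$ of $\mathcal{FLE}$ concepts, Proposition 3 therefore gives:

1. $\Gamma\sqsubseteq A$ if and only if $A\in\mathrm{cl}(\Gamma)$.
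2. $\Gamma\sqsubseteq\forall R.E$ if and only if $\Gamma/R\sqsubseteq E$.
3. $\Gamma\sqsubseteq\exists R.E$ if and only if $\{F\}\cup\Gamma/R\sqsubseteq E$ for some $\exists R.F\in\mathrm{cl}(\Gamma)$.

*Algorithm.* Turn the syntax tree of $D$ into a skeleton with at most $2|D|$ nodes. Conjunctions become union nodes, quantifiers become role nodes, $\top$ becomes a leaf $\bot$, and $A$ becomes an atomic node with its child.

We claim that if $\Gamma\sqsubseteq D$, then every set whose closure contains $\Gamma\cup\{\overline D\}$ has a refutation with this skeleton. We use induction on $D$. The case $\top$ is immediate, and the case $A$ follows from (1). For a conjunction, fill the root with $\overline D$. For $\forall R.E$, do the same and use (2). For $\exists R.E$, fill the root with the concept $\exists R.F$ from (3).

So it suffices to test this one skeleton for $C\sqcap\overline D$, using Lemmas 5 and 1(a).

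*Hardness.* Take a monotone formula $\phi$ of depth at most $\delta$ with variable set $X$, and a parameter $\kappa\geq1$. For each subformula occurrence $\psi$ and each $y\in X$, we define concepts $D_\psi$, $B_\psi$ and $T_{\psi,y}$.

- If $\psi$ is a variable occurrence, let $D_\psi$ be a fresh atomic concept and let $B_\psi=\top$. Put $T_{\psi,y}=D_\psi$ if the variable is $y$, and $T_{\psi,y}=\top$ otherwise.
- If $\psi=\bigwedge_j\psi_j$, each of the three concepts is the conjunction of the corresponding concepts for the $\psi_j$.
- If $\psi=\bigvee_j\psi_j$, take a fresh role $R_\psi$ and put
$$D_\psi=\exists R_\psi.\bigsqcap_jD_{\psi_j},\qquad T_{\psi,y}=\forall R_\psi.\bigsqcap_jT_{\psi_j,y},$$
$$B_\psi=\Big(\forall R_\psi.\bigsqcap_jB_{\psi_j}\Big)\sqcap\bigsqcap_j\Big(\exists R_\psi.\bigsqcap_{i\neq j}D_{\psi_i}\Big).$$

These concepts have polynomial size and depth at most $\delta$. For $Y\subseteq X$, let $B^Y_\psi=B_\psi\sqcap\bigsqcap_{y\in Y}T_{\psi,y}$. We claim that $B^Y_\psi\sqsubseteq D_\psi$ if and only if setting exactly $Y$ to true satisfies $\psi$.

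For variable occurrences this is immediate. For conjunctions it follows by induction and (∗), because different children use disjoint symbols. For a disjunction, (3) shows that the subsumption holds exactly if, for some $j$,
$$\bigsqcap_{i\neq j}D_{\psi_i}\sqcap\bigsqcap_iB^Y_{\psi_i}\sqsubseteq D_{\psi_j}.$$
By (∗), this is equivalent to $B^Y_{\psi_j}\sqsubseteq D_{\psi_j}$. The claim follows.

Finally, with $t=\kappa$, put
$$C=\Box^\kappa B_\phi\sqcap\bigsqcap_{i\in[\kappa]}\mathrm{Pick}_i(T_{\phi,y}:y\in X),\qquad D=\Diamond^\kappa D_\phi.$$
Apply Lemma 7(b) with $E=B_\phi\sqcap\overline{D_\phi}$. It shows that $C\sqsubseteq D$ if and only if some set of at most $\kappa$ variables satisfies $\phi$. Both concepts have depth at most $\kappa+\delta$. ∎

### Interpretation of the Results

Both hardness results can be read in terms of skeletons. An $\mathcal{ALE}$ concept has few candidate skeletons, and they are small. With a TBox the skeletons stay small, but there can be $r^d$ of them. For $\mathcal{FLE}$ subsumption one skeleton suffices, but it is as large as the subsuming concept.

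| problem | parameter $d$ | fixed-parameter tractable in |
|---|---|---|
| $\mathcal{ALE}$ satisfiability | FPT | $d$ (Theorem 6) |
| with acyclic $\mathcal{ALE}$ TBoxes | co-W[1]-complete | $d+r$ (Theorem 15) |
| $\mathcal{FLE}$ subsumption $C\sqsubseteq D$ | hard for W[1], W[2], … | the size of $D$ (Theorem 16) |

*Table 3: Three union-free problems parameterized by depth.*

## Directions for Future Research

We have not identified a class for which subsumption parameterized by depth is complete. The exact exponent of $n$ also remains open for concepts with one role and arbitrarily many atomic concepts. In that case our reduction encodes cliques of size about $2^{k/2}$, while the algorithm has exponent $O(2^k)$. Finally, Lemma 5 depends on tracing each concept to a single earlier choice. Number restrictions can merge successors, so they would require a different argument.

## Conclusion

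For a fixed number $k$ of unions and no TBox, bounding the role depth makes $\mathcal{ALC}$ concept satisfiability fixed-parameter tractable, and the optimal base of the running time is $\sigma^{2^k}$. When $k$ becomes part of the parameter, the problem is co-W[1]-complete. Over a fixed signature it remains tractable, with a doubly exponential dependence on $k$ in Theorem 13 that is necessary unless FPT = W[1]. Under the same assumption, depth alone does not suffice for acyclic TBoxes or for subsumption.
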